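\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tM}{\widetilde M}
\newcommand{\tT}{\widetilde T}
\newcommand{\MP}{\mathrm{MP}}

\title{Pooling Versus the Best Partition\\ for Ridge and Least-Squares Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression ensemble splits the training data into $K$ blocks, fits a learner on each, and combines the fits. Existing risk comparisons with the pooled fit take the partition to be given or random. We ask how much of the gap can be recovered by choosing the partition after seeing the data. For ridge regression with Gaussian random effects, mean shifts and $p/n\to\gamma$, all partitions with the same block sizes have the same asymptotic risk simultaneously, so no clustering of the covariates improves on a random split. Pooling remains strictly better even when the partition, weights and penalties depend on the outcomes. For least squares on isotropic Gaussian clusters with equal blocks, a partition chosen from the covariates can remove almost all of the gap when $p\ll\sqrt n$, and almost none of it when $p\gg\sqrt n$. The best outcome-dependent partition does exponentially better. It multiplies the gap by $(c_K+o(1))K^{-2/\gamma}$ as $\gamma\downarrow0$, where $c_2=e^{-2}$ and $c_K=e^{-2}\{(K-1)/(K-2)\}^{K-2}$ for $K\ge3$.
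\end{abstract}

\section{Introduction}

When training data contain sub-populations, one can fit a single model to all of them (\emph{pooling}) or combine models fitted to separate blocks (\emph{ensembling}). \citet{RM26} compare the two for ridge and ridgeless regression when the blocks are known clusters with shifted covariate means. In their simulations, replacing the true clusters by a random split leaves the results unchanged. They leave estimated clusters as an open case.

The true clusters and a random split are only two of about $K^n$ possible partitions, and neither is selected by looking at the data. For random forests, partitions found by $k$-means can outperform both \citep{RMP21}. For least squares, a partition whose blocks had identical Gram matrices would reproduce the pooled fit exactly. This suggests our question: \emph{how close to pooling is the ensemble built on the best partition?} The answer depends on whether the partition may look at the outcomes.

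\subsection{Summary of Contributions}

\paragraph{Partitions chosen from the covariates.}
For ridge regression with random effects, the risk of a random split is asymptotically the risk of every partition with the same block sizes at once (Theorem~\ref{thm:ridge}). This settles the case of estimated clusters in that model, for every clustering algorithm. For least squares we show that $p\asymp\sqrt n$ is the dimension at which such partitions stop helping (Theorem~\ref{thm:cov}).

\paragraph{Partitions chosen from the outcomes.}
In the proportional regime, even outcome-dependent partitions cannot close the gap to pooling. They can make it exponentially small in $n/p$. Our main result, Theorem~\ref{thm:out}, gives the exponent and the leading constant for least squares, for every $K$.

\subsection{Related Work}

\paragraph{Risk of split-and-average regression.}
\citet{RN16} study averaging over random splits. \citet{DS21} show that averaged least squares has limiting relative efficiency $(1-K\gamma)/(1-\gamma)$, and \citet{DS20} and \citet{PDK23} treat ridge learners. Mean shifts are added by \citet{RM21,RM26}. In all these risk formulas, the partition is fixed in advance or drawn independently of the data. \citet{KLTU15} and \citet{YGSL26} relate the loss from averaging to the disagreement between block Gram matrices for a given partition. \citet{B26} studies the value of labels when selecting rows for a single least-squares fit. We know of no earlier result on the optimum over partitions.

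\paragraph{Balancing random vectors.}
For $p=o(n)$, the smallest sup-norm of a signed sum of $n$ standard Gaussian vectors in $\R^p$ has order $\sqrt n\,2^{-n/p}$ \citep{KKLO86,TMR20}. The scale $n\asymp p^2$ appears when the vectors are replaced by matrices \citep{KZ23}. These results suggest our $\sqrt n$ threshold and our exponent for $K=2$, and we follow their first and second moment strategy. The ensemble, however, is a nonlinear function of the partition, because each block inverts its own Gram matrix. This changes the constant for $K=2$. For $K\ge3$ it also matters for the exponent: balancing every block imposes $(K-1)p$ equations, whereas matching the pooled fit imposes only $p$. The sources of our other tools are given in Appendix~\ref{app:related}.

\section{Main Results}
We give the setup, analyze ridge and ridgeless ensembles in turn, and then compare the kinds of partition.

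\subsection{Setup}
Let $X\in\R^{n\times p}$ have rows $x_i^\top$, let $y\in\R^n$ be the outcomes, and fix $K\ge2$. A partition is a map $\pi:[n]\to[K]$. Let $D_a$ be the diagonal projection onto block $\pi^{-1}(a)$, and put
\[
S_a=X^\top D_aX/n,\qquad S=X^\top X/n .
\]
For weights and penalties $\theta=(w_a,\rho_a)_{a\le K}$, the ensemble and pooled ridge estimators are
\[
\hb_{\pi,\theta}=\sum_{a=1}^Kw_a(S_a+\rho_aI)^{-1}X^\top D_ay/n,\qquad
\hb_\rho=(S+\rho I)^{-1}X^\top y/n .
\]
Let $\mathcal B$ be the set of partitions into $K$ blocks of size $n/K$. For $\pi\in\mathcal B$ and $Kp<n$, the ridgeless estimators are
\[
\hb_{\pi,+}=\frac1K\sum_{a=1}^KS_a^{-1}X^\top D_ay/n,\qquad \hb_+=S^{-1}X^\top y/n .
\]

\begin{assumption}\label{ass}
The following hold.
\begin{enumerate}
\item[(i)] \textbf{Covariates:} $x_i=\mu_i+\Sigma^{1/2}z_i$. The deterministic means $\mu_i$ have bounded norm and take a bounded number of distinct values. The matrix $Z$ with rows $z_i^\top$ has i.i.d.\ entries from a fixed subgaussian law with mean $0$ and variance $1$. The eigenvalues of $\Sigma$ lie in $[\eta,1/\eta]$ for a fixed $\eta>0$.
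\item[(ii)] \textbf{Outcomes:} $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$.
\item[(iii)] \textbf{Test data:} the test covariate is centered and isotropic and has the same coefficient vector $\beta$.
\end{enumerate}
\end{assumption}

By (iii), the prediction error of an estimator is the test noise variance plus
\[
R(\hb)=\E\big[\|\hb-\beta\|^2\mid X\big],
\]
which we call its risk. Under random effects the expectation includes $\beta$.

\begin{remark}
This is the mean-shift model of \citet{RM26} with Gaussian noise. Our blocks need not agree with the true clusters, in membership or in number.
\end{remark}

\subsection{Analysis of Ridge Ensembles over All Partitions}

\begin{theorem}\label{thm:ridge}
Under Assumption~\ref{ass}, let $p/n\to\gamma\in(0,\infty)$, and let $\beta\sim N(0,\tau^2I/p)$ be independent of $(X,\varepsilon)$, with $\tau>0$. Let $\Theta$ be a compact subset of $(\R\times(0,\infty))^K$, and let $\rho^\star=p\sigma^2/(n\tau^2)$ be the optimal pooled penalty.
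\begin{enumerate}
\item With the maximum over all pairs $\pi,\pi'$ having the same vector of block sizes,
\[
\max_{\pi,\pi'}\ \sup_{\theta\in\Theta}\big|R(\hb_{\pi,\theta})-R(\hb_{\pi',\theta})\big|\xrightarrow{\P}0 .
\]
\item For each $\alpha<1$ there is $c>0$ such that the following holds with probability tending to one. Every rule that chooses, from $(X,y)$, a parameter $\hat\theta\in\Theta$ and a partition $\hat\pi$ with blocks of size at most $\alpha n$ satisfies
\[
R(\hb_{\hat\pi,\hat\theta})\ge R(\hb_{\rho^\star})+c .
\]
\end{enumerate}
\end{theorem}

Because $R$ is conditional on $X$, part 1 applies to any partition computed from $X$. Random-effects risk formulas for known clusters therefore hold for estimated clusters, whether or not the estimates are accurate. In part 2, the inequality with $c=0$ is Bayes optimality. The content is the positive margin.

\subsection{Analysis of Ridgeless Ensembles over All Partitions}
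For the sharper results we add the following.

\begin{assumption}\label{gauss}
The entries of $Z$ are Gaussian, $\Sigma=I$, $K$ divides $n$, and $Kp\le(1-\delta)n$ for a fixed $\delta>0$.
\end{assumption}

Write $\Delta(\pi)=R(\hb_{\pi,+})-R(\hb_+)$. By the formula for the mean of an inverse Wishart matrix, its expectation for a random split of centered data is
\[
\Delta_0=\frac{\sigma^2p}{n-K(p+1)}-\frac{\sigma^2p}{n-p-1}\ \asymp\ \frac{\sigma^2p^2}{n^2}.
\]

\begin{theorem}\label{thm:cov}
Let Assumptions~\ref{ass} and~\ref{gauss} hold.
\begin{enumerate}
\item There are constants $c,C>0$ such that, with probability at least $1-Ce^{-cn}$,
\[
\max_{\pi\in\mathcal B}\Big|\sqrt{\Delta(\pi)/\Delta_0}-1\Big|\le C\sqrt n/p .
\]
\item A partition $\hat\pi\in\mathcal B$ computed from $X$ by linear programming and rounding satisfies $\Delta(\hat\pi)/\Delta_0=O_\P\big((p+\log n)^2/n\big)$.
\end{enumerate}
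Hence $\min_\pi\Delta(\pi)/\Delta_0$ tends in probability to $1$ if $p^2/n\to\infty$, and to $0$ if $p^2/n\to0$.
\end{theorem}

When the partition depends on $y$, the risk can depend on $\beta$. We therefore use the minimax gap
\[
\Delta^\star=\inf_{\hat\pi}\ \sup_{\beta\in\R^p}\big\{R(\hb_{\hat\pi,+})-R(\hb_+)\big\},
\]
where the infimum is over all rules $\hat\pi(X,y)\in\mathcal B$. Set
\[
c_2=e^{-2},\qquad c_K=e^{-2}\Big(\frac{K-1}{K-2}\Big)^{K-2}\quad(K\ge3).
\]

\begin{theorem}\label{thm:out}
Let Assumptions~\ref{ass} and~\ref{gauss} hold, with $p/n\to\gamma\in(0,1/K)$.
\begin{enumerate}
\item $\Delta^\star=\E\big[\min_{\pi\in\mathcal B}\|\hb_{\pi,+}-\hb_+\|^2\mid X\big]$, and the minimizing partition is a minimax rule.
\item There is $c>0$, depending on $\gamma$, such that $\P(\Delta^\star\ge c)\to1$.
\item For every $\zeta>0$ there is $\gamma_0>0$ such that, if $\gamma<\gamma_0$, then with probability tending to one
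\[
(1-\zeta)\,c_K\,K^{-2/\gamma}\ \le\ \frac{\Delta^\star}{\Delta_0}\ \le\ (1+\zeta)\,c_K\,K^{-2/\gamma}.
\]
\end{enumerate}
\end{theorem}

Given $X$, the differences $\hb_{\pi,+}-\hb_+$ are about $K^n$ correlated Gaussian vectors in $\R^p$. Part 3 says that the shortest is about as short as if they were independent. The lower bound is a union bound. The upper bound needs a second moment estimate that loses only a factor $e^{o(n)}$. We obtain it from a symmetry: the ensemble is unchanged when its blocks are relabelled. This makes the matrices attached to two unrelated partitions behave as if they were free, although both are built from the same $X$ (Lemma~\ref{lem:free}).

\subsection{Comparison of Partition Rules with Pooling}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:out}:
\begin{enumerate}
\item Every rule $\hat\pi(X)\in\mathcal B$ has $R(\hb_{\hat\pi,+})/R(\hb_+)\xrightarrow{\P}(1-\gamma)/(1-K\gamma)$.
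\item For the minimax rule $\hat\pi(X,y)$, as $n\to\infty$ and then $\gamma\downarrow0$,
\[
R(\hb_{\hat\pi,+})/R(\hb_+)=1+(1+o_\P(1))\,(K-1)\,c_K\,\gamma K^{-2/\gamma}.
\]
\end{enumerate}
\end{corollary}

For $K=2$, the ratio $(1-\gamma)/(1-2\gamma)$ found by \citet{RM26} for known clusters thus holds for every way of halving the data by their covariates. Access to the outcomes lowers the relative loss from about $\gamma$ to about $e^{-2}\gamma\,4^{-1/\gamma}$.

\section{Discussion}
A partition carries about $n\log K$ nats. A rule that sees only $X$ must match the pooled fit for typical noise vectors, which means balancing on the order of $p^2$ entries of the Gram matrices. A rule that sees $y$ must match only the $p$ coordinates of one vector. This accounts for the two scales $p\asymp\sqrt n$ and $p\asymp n$. Theorem~\ref{thm:out} shows that the nonlinearity of the ensemble wastes essentially none of the available choices.

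\paragraph{Limitations and future work.}
The constant $c_K$ is obtained in an iterated limit, for isotropic Gaussian clusters with equal block sizes and weights. We do not determine the exact gap at fixed $\gamma$, and for ridge learners we prove only that it is positive. The minimax rule uses the pooled fit and an exhaustive search. It marks the limit of what partitioning can achieve and does not save computation. What efficient outcome-dependent rules can achieve is open. Ridge regression with fixed effects, and clusters with different covariances, are not covered.

\appendix
\section{Appendix}

\subsection{Further Related Work}\label{app:related}
\paragraph{Sources of the proof techniques.}
Concentration of spectral statistics at speed $n^2$ is due to \citet{GZ00}, and reductions of nonconvex statistics to convex ones appear in \citet{MS12}. \citet{CL09} show that most large submatrices of a matrix have nearly the same spectrum. Lemma~\ref{lem:cond} is, for centered designs, a theorem of \citet{W14}. The rounding in Theorem~\ref{thm:cov} is the linear dependence method of \citet{BG81}. Boosting a weak second moment bound by concentration goes back to \citet{F90}. The factorization~\eqref{eq:haag} is the one behind the treatment of the $R$-transform in \citet{H97}.

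\subsection{Background Results}
Throughout, $c,C$ are positive constants independent of $n$ and of the partitions. For matrices, $\|\cdot\|$ is the operator norm.

\begin{proposition}[\citealp{L01,V10}]\label{prop:conc}
\leavevmode
\begin{enumerate}
\item[(a)] A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\P(|F-\E F|\ge x)\le2e^{-x^2/2}$ and $\operatorname{Var}F\le1$.
\item[(b)] A convex $1$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies $\P(|F-\E F|\ge x)\le Ce^{-cx^2}$.
\item[(c)] With probability at least $1-2e^{-x^2/2}$, the $\min(m,p)$ singular values of an $m\times p$ standard Gaussian matrix lie between $|\sqrt m-\sqrt p|-x$ and $\sqrt m+\sqrt p+x$. The upper bound holds up to a constant factor for i.i.d.\ centered subgaussian entries.
\end{enumerate}
\end{proposition}

Let $\MP_\lambda$ be the Marchenko--Pastur law whose free cumulants all equal $\lambda$. For $\lambda\ge1$ its support is $[(\sqrt\lambda-1)^2,(\sqrt\lambda+1)^2]$, and, with $0\log0=0$,
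\begin{equation}\label{eq:mp}
\int\log x\,d\MP_\lambda=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)-1 .
\end{equation}

\begin{proposition}[\citealp{CS06,NS06,V93}]\label{prop:free}
\leavevmode
\begin{enumerate}
\item[(a)] If $Z$ is $m\times p$ standard Gaussian and $m/p\to\lambda$, the spectral law of $Z^\top Z/p$ tends to $\MP_\lambda$. Independent Wishart matrices are asymptotically free, in probability, from each other and from any bounded deterministic family with a joint limit.
\item[(b)] Let $\ell_j$ be the creation operators of orthonormal vectors on the full Fock space, with the vacuum state. The operators $\sqrt{q_j}(\ell_j+\ell_j^*)+u\ell_j\ell_j^*$ are free and centered, with $k$th free cumulant $q_ju^{k-2}$ for $k\ge2$. The state is faithful on the $C^*$-algebra of the standard semicirculars $\ell_j+\ell_j^*$. A sum of the squares of $m$ of these has law $\MP_m$.
\item[(c)] If $\mu$ has a density bounded by $C$, so does any free convolution $\mu\boxplus\nu$.
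\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:ball}
Let $\xi\sim N(0,I_n)$ and $M\in\R^{p\times n}$. For $t,x>0$,
\begin{equation}\label{eq:ball}
\P(\|M\xi\|^2\le x)\le e^{tx/2}\det(I+tMM^\top)^{-1/2}.
\end{equation}
If $\|M\|_F^2\ge c_0$ and $\|M\|^2\le C_0/n$, then $\P(\|M\xi\|^2\le x_0)\le(2K)^{-n}$ for some $x_0=x_0(c_0,C_0,K)>0$.
\end{lemma}
\begin{proof}
Markov's inequality for $e^{-t\|M\xi\|^2/2}$ gives \eqref{eq:ball}. Take $t=n/x_0$. By concavity of the logarithm, $\log\det(I+tMM^\top)\ge(nc_0/C_0)\log(1+C_0/x_0)$. Now take $x_0$ small.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $\Omega$ be the set of $n\times p$ matrices of norm at most $C\sqrt n$ all of whose submatrices of $n/K$ rows have least singular value at least $r\sqrt n$. Under Assumptions~\ref{ass} and~\ref{gauss}, for suitable $C$ and $r>0$, both $X$ and $Z$ lie in $\Omega$ with probability at least $1-Ce^{-n}$.
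\end{lemma}
\begin{proof}
The norm bound follows from Proposition~\ref{prop:conc}(c). A fixed submatrix maps a fixed unit vector to a Gaussian vector with identity covariance in $\R^{n/K}$. This has norm at most $2r\sqrt n$ with probability at most $(C_1r)^{n/K}$. Take a union bound over at most $2^n$ submatrices and an $(r/C)$-net of the sphere of size $(3C/r)^p$. The total is at most $C_2^nr^{\delta n/K}\le e^{-n}$ for small $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\paragraph{Uniformity over partitions.}
With $G_a=(S_a+\rho_aI)^{-1}$,
\[
R(\hb_{\pi,\theta})=\frac{\tau^2}p\Big\|\Big(1-\sum_aw_a\Big)I+\sum_aw_a\rho_aG_a\Big\|_F^2+\frac{\sigma^2}n\sum_aw_a^2\tr(G_a-\rho_aG_a^2).
\]
This is a bounded linear combination of $1$, $p^{-1}\tr G_a$ and $p^{-1}\tr G_aG_b$, and it is uniformly Lipschitz in $\theta$. Removing the means changes each $G_a$ by a matrix of bounded rank and norm, and so changes the risk by $O(1/p)$ uniformly. We may therefore take $X=Z\Sigma^{1/2}$. Write the risk as $f_{\pi,\theta}(Z)$.

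Put $U=D_aX/\sqrt n$ and differentiate along a line with direction $\dot Z$. Then
\[
\dot S_a=\dot U^\top U+U^\top\dot U,\quad \dot G_a=-G_a\dot S_aG_a,\quad
\ddot G_a=2G_a\dot S_aG_a\dot S_aG_a-2G_a\dot U^\top\dot UG_a .
\]
Since $\|UG_a^{1/2}\|\le1$, both $\|\dot G_a\|_F^2$ and the nuclear norm of $\ddot G_a$ are at most $C\|\dot Z\|_F^2/n$. Hence, at every $Z$,
\[
|\dot f_{\pi,\theta}|\le C\|\dot Z\|_F/n,\qquad|\ddot f_{\pi,\theta}|\le C\|\dot Z\|_F^2/n^2 .
\]
On a cube $[-b,b]^{n\times p}$, the functions $C\|Z\|_F^2/n^2$ and $f_{\pi,\theta}+C\|Z\|_F^2/n^2$ are thus convex and $(C_b/n)$-Lipschitz. Let $Z^b$ be $Z$ with entries clipped to $[-b,b]$. Proposition~\ref{prop:conc}(b) gives
\[
\P\big(|f_{\pi,\theta}(Z^b)-\E f_{\pi,\theta}(Z^b)|\ge x\big)\le Ce^{-c_bn^2x^2}.
\]
This survives a union bound over $K^n$ partitions and a finite net of $\Theta$. Clipping changes every $f_{\pi,\theta}$ by at most $C\|Z-Z^b\|_F/n$, whose mean tends to $0$ as $b\to\infty$, uniformly in $n$. Therefore
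\begin{equation}\label{eq:unif}
\max_\pi\sup_\theta\big|R(\hb_{\pi,\theta})-\E f_{\pi,\theta}(Z)\big|\xrightarrow{\P}0 .
\end{equation}
The expectation depends on $\pi$ only through its block sizes, which proves part 1. The same argument with one block applies to $R(\hb_{\rho^\star})$.

\paragraph{A gap for each fixed partition.}
Write $\hb_{\pi,\theta}=Ly$ and $\hb_{\rho^\star}=L^\star y$. Since $\hb_{\rho^\star}=\E[\beta\mid X,y]$, every estimator satisfies
\begin{equation}\label{eq:bayes}
R(\hb)-R(\hb_{\rho^\star})=\E\big[\|\hb-\hb_{\rho^\star}\|^2\mid X\big].
\end{equation}
For $\hb_{\pi,\theta}$ this is at least $\sigma^2\|L-L^\star\|_F^2$. We show that $\E\|L-L^\star\|_F^2\ge c$ for the centered design.

Let $a$ be a largest block, so that its size $n_a$ lies in $[n/K,\alpha n]$. The matrix $V=LD_a$ depends only on the rows in that block. Set
\[
F=\E\|(S+\rho^\star I)(L-L^\star)D_a\|_F^2=\E\|(S+\rho^\star I)V-X^\top D_a/n\|_F^2 .
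\]
Condition on block $a$ and keep only the variance contributed by the other rows. Since $\E[\|x_i\|^2x_ix_i^\top]\succeq\eta^2pI$,
\[
F\ge\frac{n-n_a}{n^2}(\eta^2p-\eta^{-2})\,\E\|V\|_F^2\ge c\,\E\|V\|_F^2 .
\]
The norms $\|L\|_F$ and $\|L^\star\|_F$ are bounded deterministically, and $\E[\|S\|^2;\|S\|>C]\to0$. Hence
\[
c\le\E\|X^\top D_a/n\|_F^2\le2F+C\,\E\|V\|_F^2+o(1)\le C'F+o(1),
\]
while $F\le C\,\E\|L-L^\star\|_F^2+o(1)$. This proves the claim. By \eqref{eq:unif}, with probability tending to one, $R(\hb_{\pi,\theta})-R(\hb_{\rho^\star})\ge c_0$ for all admissible $(\pi,\theta)$, with or without mean shifts.

\paragraph{Outcome-dependent rules.}
Fix such an $X$. Write $y=(\sigma^2I+\tau^2XX^\top/p)^{1/2}\xi$ with $\xi$ standard Gaussian, so that $(L-L^\star)y=M_{\pi,\theta}\xi$. Then $\|M_{\pi,\theta}\|_F^2\ge c_0$, and
\[
\|M_{\pi,\theta}\|^2\le\sigma^2\|L-L^\star\|^2+\tau^2\|(L-L^\star)X\|^2/p\le C_0/n .
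\]
In the same way, $\|M_{\pi,\theta}-M_{\pi,\theta'}\|\le C|\theta-\theta'|/\sqrt n$. Apply Lemma~\ref{lem:ball} to all admissible partitions and a sufficiently fine finite net of $\Theta$, and intersect with $\{\|\xi\|\le2\sqrt n\}$. This gives $\inf_{\pi,\theta}\|M_{\pi,\theta}\xi\|^2\ge x_0/4$ with conditional probability tending to one. Part 2 follows from \eqref{eq:bayes}. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

\paragraph{The uniform bound.}
By the Gauss--Markov decomposition, $\Delta(\pi)=\sigma^2F_\pi(X)^2$, where
\[
F_\pi(X)=\Big\|\frac1K\sum_a(D_aX)^+-X^+\Big\|_F
\]
and $U^+=(U^\top U)^{-1}U^\top$. For matrices of full column rank,
\[
U^+-V^+=-U^+(U-V)V^++(U^\top U)^{-1}(U-V)^\top(I-VV^+).
\]
So $F_\pi$ is bounded and $(C/n)$-Lipschitz on $\Omega$ in the Frobenius norm. Extend it to a nonnegative function $\bar F_\pi$ with the same bounds on all matrices.

The fourth moment of $F_\pi(Z)$ is bounded, because $F_\pi^2\le\sum_a\tr(nS_a)^{-1}$ and the diagonal entries of these inverse Wishart matrices are distributed as $1/\chi^2_{n/K-p+1}$. Lemma~\ref{lem:cond} then gives $\E\bar F_\pi(Z)^2=\Delta_0/\sigma^2+O(e^{-cn})$. Since the variance is $O(n^{-2})$, we get $\E\bar F_\pi(Z)=\sqrt{\Delta_0}/\sigma+O(1/n)$.

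By Proposition~\ref{prop:conc}(a), $\bar F_\pi(Z)$ is within $C/\sqrt n$ of its mean except with probability $2(2K)^{-n}$. Also $|\bar F_\pi(X)-\bar F_\pi(Z)|\le C/\sqrt n$, since $\|X-Z\|_F\le C\sqrt n$. A union bound yields $\max_\pi|\sqrt{\Delta(\pi)}-\sqrt{\Delta_0}|\le C\sigma/\sqrt n$. Divide by $\sqrt{\Delta_0}\asymp\sigma p/n$.

\paragraph{The construction.}
Split $[n]$ into $n/K$ groups of size $K$. Assign group $j$ to the blocks by one of the $K$ cyclic shifts $s$, so that every outcome lies in $\mathcal B$. Let $V_{js}\in\R^{Kp^2}$ be the resulting contribution to $(S_1,\dots,S_K)$. The polytope
\[
\Big\{u\ge0:\ \sum_su_{js}=1\text{ for all }j,\ \ \sum_{j,s}u_{js}V_{js}=(S/K,\dots,S/K)\Big\}
\]
contains $u\equiv1/K$. A vertex has at most $n/K+Kp^2$ nonzero coordinates, so at most $Kp^2$ groups are fractional. Round each group independently according to $u_{j\cdot}$. Then
\[
\sum_a\|S_a-S/K\|_F^2\le K^2p^2\max_i\|x_i\|^4/n^2
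\]
holds in expectation, and the method of conditional expectations finds a rounding that satisfies it. On $\Omega$,
\[
\Delta(\hat\pi)=\sigma^2\sum_a\big\|S^{-1}(S/K-S_a)S_a^{-1}X^\top D_a/n\big\|_F^2\le\frac{C\sigma^2}n\sum_a\|S_a-S/K\|_F^2 .
\]
Finally, $\max_i\|x_i\|^2=O_\P(p+\log n)$ and $\Delta_0\asymp\sigma^2p^2/n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:out}}

We work on the event $X\in\Omega$. Let $P=I-XX^+$, $\xi=\varepsilon/\sigma$ and $u=\sqrt\gamma$, and define
\[
T_a=u^{-1}\{(KS_a)^{-1}-I\},\qquad M_\pi=n^{-1/2}\sum_aT_aX^\top D_aP .
\]
Since $y-X\hb_+=P\varepsilon$ and $X^\top P=0$,
\begin{equation}\label{eq:diff}
\hb_{\pi,+}-\hb_+=\frac1n\sum_a(KS_a)^{-1}X^\top D_aP\varepsilon=\sigma\sqrt{\gamma/n}\;M_\pi\xi .
\end{equation}

\paragraph{Parts 1 and 2.}
Given $X$, the vectors \eqref{eq:diff} are functions of $P\varepsilon$, which is independent of the centered vector $\hb_+-\beta$. So the minimizing partition has the stated gap at every $\beta$.

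Conversely, take the prior $\beta\sim N(0,sI)$. The average risk of any rule is the Bayes risk $\sigma^2\tr(nS+\sigma^2I/s)^{-1}$ plus the mean squared distance to the posterior mean. As $s\to\infty$, the Bayes risk tends to $R(\hb_+)$, and so the $L^2$ distance between the posterior mean and $\hb_+$ tends to $0$. The triangle inequality in $L^2$ gives part 1.

The matrices multiplying $\xi$ in \eqref{eq:diff} have squared operator norm $O(1/n)$. With high probability their squared Frobenius norms $\Delta(\pi)$ are all bounded below, by Theorem~\ref{thm:cov}. Lemma~\ref{lem:ball} and a union bound give part 2.

\paragraph{Part 3: reduction and notation.}
From now on $\gamma$ is small. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\gamma$, and $o_\gamma(1)$ is a deterministic quantity that vanishes as $\gamma\downarrow0$. Other limits are taken as $n\to\infty$ with $\gamma$ fixed. Put
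\[
\Psi(\xi)=\min_{\pi\in\mathcal B}\|M_\pi\xi\|/\sqrt p,\qquad g_K=\exp\int\log x\,d\MP_{K-1}.
\]
By \eqref{eq:mp}, $g_K=e(K-1)c_K$. Also $\Delta^\star=\sigma^2\gamma(p/n)\E[\Psi^2\mid X]$ and $\Delta_0\to\sigma^2(K-1)\gamma^2(1+O(\gamma))$. It therefore suffices to show that, for small $\gamma$ and with high probability,
\begin{equation}\label{eq:goal}
\E[\Psi^2\mid X]\ \text{ is within a factor arbitrarily close to $1$ of }\ e^{-1}g_KK^{-2/\gamma}.
\end{equation}

The case $K=2$ needs a regularization. There $M_\pi=TN$, with $T=(T_1-T_2)/2$ and $N=n^{-1/2}X^\top(D_1-D_2)P$. Fix $\kappa>0$, on which constants may depend, and set $\tT_1=-\tT_2=(T^2+\kappa I)^{1/2}$. For $K\ge3$ set $\tT_a=T_a$. In both cases let
\[
\tM_\pi=n^{-1/2}\sum_a\tT_aX^\top D_aP .
\]
Then $\|M_\pi\xi\|\le\|\tM_\pi\xi\|$, and relabelling the blocks changes $\tM_\pi$ at most by a sign. Let $g=g_K$ for $K\ge3$, and $g=\exp\int\log(x+\kappa)\,d\MP_1$ for $K=2$.

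Primes refer to a second partition $\pi'\in\mathcal B$. The overlap $Q=Q(\pi,\pi')$ has entries $Q_{ab}=\tr(D_aD_b')/n$. It lies in the set $\mathcal Q$ of nonnegative $K\times K$ matrices with row and column sums $1/K$. Let $Q^\circ$ have all entries $1/K^2$, and write $|\cdot|$ for the Frobenius norm on $\mathcal Q$. Put $S_{ab}=X^\top D_aD_b'X/n$.

\paragraph{Limits that hold for all pairs of partitions.}
Let $\mathsf G$ have the limiting law of $ZZ^\top/n$, and let $\mathcal G$ be the von Neumann algebra it generates. Let $\mathcal D$ be spanned by orthogonal projections $d_{ab}$ with traces $Q_{ab}$. Let $\varphi_Q$ be the trace on the free product $\mathcal G*\mathcal D$.

\begin{lemma}\label{lem:limit}
For every noncommutative polynomial $f$,
\[
\max_{\pi,\pi'\in\mathcal B}\Big|\frac1n\tr f\big(XX^\top/n,(D_aD_b')\big)-\varphi_{Q(\pi,\pi')}f\big(\mathsf G,(d_{ab})\big)\Big|\xrightarrow{\P}0 .
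\]
\end{lemma}
\begin{proof}
When $X,Z\in\Omega$, replacing $X$ by $Z$ changes the matrix by bounded rank and norm, and the normalized trace by $O(1/n)$. On the convex set $\|Z\|\le C\sqrt n$, the normalized trace is bounded and $(C_f/n)$-Lipschitz. Extend it with the same bounds. By Proposition~\ref{prop:conc}(a), the extension deviates from its mean by $x$ with probability at most $2e^{-c_fn^2x^2}$, and there are at most $K^{2n}$ pairs. Along deterministic pairs with convergent overlaps, the means converge to the stated limit by Proposition~\ref{prop:free}(a). This convergence is uniform because $\mathcal Q$ is compact and the limit is a polynomial in $Q$.
\end{proof}

On $\Omega$, the spectra of $S$ and $S_a$ lie in a compact subset of $(0,\infty)$. So $P$, $M_\pi^\top M_\pi$, $\tM_\pi^\top\tM_\pi$ and continuous functions of them are approximated in norm, uniformly in $n$ and $\pi$, by polynomials in $XX^\top/n$ and the $D_a$. The same polynomials converge in norm in $\mathcal G*\mathcal D$. Traces of polynomials in the $S_{ab}$ reduce to Lemma~\ref{lem:limit} by cyclicity. Thus \emph{all normalized traces below converge uniformly over pairs of partitions, and their limits can be computed with $X=Z$ and deterministic partitions.}

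Let $\nu_\gamma$ and $\tilde\nu_\gamma$ be the limiting spectral laws of $M_\pi M_\pi^\top$ and $\tM_\pi\tM_\pi^\top$. Let $\Gamma$ be the $2p\times2p$ Gram matrix of the rows of $\tM_\pi$ and $\tM_{\pi'}$. For $s>0$, let $\psi_s(Q)$ be the limit of $p^{-1}\log\det(sI+\Gamma)$.

\begin{lemma}\label{lem:small}
There is $r_0>0$ such that the following hold for all small $\gamma$.
\begin{enumerate}
\item[(a)] $\tilde\nu_\gamma$ is supported in $[c,C]$, and $\int\log x\,d\tilde\nu_\gamma=\log g+o_\gamma(1)$.
\item[(b)] $|\psi_s(Q)-\psi_s(Q^\circ)|\le C|Q-Q^\circ|^2$ for all $s>0$ and $|Q-Q^\circ|\le r_0$.
\item[(c)] For $a\ne b$, the limiting spectral law of $T_a-T_b$ gives mass at most $Cx$ to $[-x,x]$.
\item[(d)] $\int\log x\,d\nu_\gamma=\log g_K+o_\gamma(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $Y_{ab}=(S_{ab}-Q_{ab}I)/u$ are asymptotically free and centered, with free cumulants $Q_{ab}u^{k-2}$ for $k\ge2$. By Proposition~\ref{prop:free}(b), we may compute limits by substituting
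\[
Y_{ab}=\sqrt{Q_{ab}}\,(\ell_{ab}+\ell_{ab}^*)+u\,\ell_{ab}\ell_{ab}^*,\qquad S_{ab}=Q_{ab}+uY_{ab}.
\]
With $Y_a=\sum_bY_{ab}$, we have $T_a=-KY_a(1+KuY_a)^{-1}$. The blocks of $\Gamma$ are
\begin{align*}
\Gamma_{11}&=\sum_a\tT_aS_a\tT_a-\Big(\sum_a\tT_aS_a\Big)S^{-1}\Big(\sum_aS_a\tT_a\Big),\\
\Gamma_{12}&=\sum_{a,b}\tT_aS_{ab}\tT_b'-\Big(\sum_a\tT_aS_a\Big)S^{-1}\Big(\sum_bS_b'\tT_b'\Big),
\end{align*}
and symmetrically for the other two. Hence $\Gamma$ is a norm-smooth function of $(u,Q)$ near $(0,Q^\circ)$.

At $(0,Q^\circ)$ we have $\Gamma_{12}=0$ and $T_a=-\sqrt K\,s_a$, where the $s_a$ are free standard semicirculars. For $K\ge3$, $\Gamma_{11}=\sum_a(s_a-\bar s)^2$, with $\bar s$ their average. After an orthogonal change of basis this is a sum of $K-1$ free squared standard semicirculars, so it has law $\MP_{K-1}$. For $K=2$, $T$ is a standard semicircular and $\Gamma_{11}=T^2+\kappa$. In both cases $\Gamma$ is invertible at this point, by faithfulness. So $c\preceq\Gamma\preceq C$ in a neighbourhood, and (a) follows by continuity.

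In that neighbourhood the first two derivatives of $\log(s+\Gamma)$ are bounded uniformly in $s>0$. Thus $\psi_s$ has a uniformly bounded Hessian in $Q$. It is also invariant under permutations of the rows of $Q$. Any direction tangent to $\mathcal Q$ averages to zero over these permutations, so the gradient at $Q^\circ$ vanishes. This proves (b).

For (c), note that
\[
T_a-T_b=K(1+KuY_a)^{-1}(Y_b-Y_a)(1+KuY_b)^{-1},
\]
so its singular values are comparable to those of $Y_b-Y_a$. The law of $Y_b$ is $\MP_{1/(K\gamma)}$, centered and scaled to variance $1/K$. Its density is bounded uniformly for small $\gamma$, and Proposition~\ref{prop:free}(c) applies.

Part (d) is (a) when $K\ge3$. When $K=2$, we have $NN^\top=S-(S_1-S_2)S^{-1}(S_1-S_2)=1+O(u)$ in the model above. So $\nu_\gamma\to\MP_1$ with bounded support, and (c) gives $\nu_\gamma([0,x])\le C\sqrt x$. The logarithm is therefore uniformly integrable.
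\end{proof}

\paragraph{The lower bound.}
Let $x=(1-\zeta)e^{-1}g_KK^{-2/\gamma}$ with $\zeta\in(0,1)$. By \eqref{eq:ball} with $t=1/x$, uniformly in $\pi$,
\[
\frac2p\log\P(\|M_\pi\xi\|^2\le xp\mid X)\le1-\int\log(1+\lambda/x)\,d\nu_\gamma(\lambda)+o_\P(1).
\]
By Lemma~\ref{lem:small}(d), the right side is at most $-(2/\gamma)\log K+\log(1-\zeta)+o_\gamma(1)+o_\P(1)$. For small $\gamma$, a union bound over $K^n$ partitions gives $\P(\Psi^2\le x\mid X)\xrightarrow{\P}0$. This is the lower half of \eqref{eq:goal}.

\paragraph{The upper bound: a change of measure.}
Fix $\zeta\in(0,1)$ and define
\begin{gather*}
t=e^{1-\zeta}g^{-1}K^{2/\gamma},\qquad \frac1v=1-\frac\gamma{1-\gamma}\int\frac{tx}{1+tx}\,d\tilde\nu_\gamma(x),\\
H_\pi=t\,\tM_\pi^\top\tM_\pi,\qquad B_\pi=P-vP(I+H_\pi)^{-1}.
\end{gather*}
Then $v=1+\gamma+O(\gamma^2)$ and $H_\pi=PH_\pi P$. The choice of $v$ gives $n^{-1}\tr B_\pi\to0$. On $\Omega$ we have $\|B_\pi\|\le1-c_\gamma$ for some $c_\gamma>0$.

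Let $\Lambda_\pi(\xi)$ be the density of $N(0,I-B_\pi)$ with respect to $N(0,I)$. This law shrinks $\tM_\pi\xi$, and it inflates the other residual directions just enough to preserve $\|\xi\|^2$ to first order. Under it, $\|\tM_\pi\xi\|^2/p$ has mean at most $v/t$ and variance at most $2v^2/(t^2p)$. Also $n^{-1}\log\Lambda_\pi$ has variance at most $1/n$, and its mean is
\begin{align*}
-\frac{\log\det(I-B_\pi)+\tr B_\pi}{2n}&\longrightarrow\frac\gamma2\int\log(1+tx)\,d\tilde\nu_\gamma-\frac{1-\gamma}2\log v\\
&=\frac\gamma2\{\log t+\log g-1+o_\gamma(1)\}=\log K-\frac\gamma2\{\zeta+o_\gamma(1)\}.
\end{align*}
Put $\Phi_{\max}=\log K-\zeta\gamma/4$ and
\[
E_\pi=\big\{\|\tM_\pi\xi\|^2\le e^\zeta p/t,\ \ \Lambda_\pi\le e^{n\Phi_{\max}}\big\},\qquad
W=\frac1{|\mathcal B|}\sum_{\pi\in\mathcal B}\Lambda_\pi\mathbf 1_{E_\pi}.
\]
For small $\gamma$, Chebyshev's inequality gives $\E[W\mid X]\ge1/2$ with probability tending to one. If $W>0$, then $\Psi^2\le e^\zeta/t$.

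To compute the second moment, write $B,B',H,H'$ for the matrices of $\pi,\pi'$. We have
\begin{equation}\label{eq:haag}
I-BB'=(I-B)\{(I-B)^{-1}+(I-B')^{-1}-I\}(I-B').
\end{equation}
The middle factor equals $\{(2-v)I+H+H'\}/v$ on the range of $P$, and $I$ on its complement. It is positive definite, so Gaussian integration gives $\E[\Lambda_\pi\Lambda_{\pi'}\mid X]=\det(I-BB')^{-1/2}$, where
\begin{equation}\label{eq:det}
\det(I-BB')=\{v(2-v)\}^{n-p}\,\frac{\det\{I+(H+H')/(2-v)\}}{\det(I+H)\det(I+H')}.
\end{equation}
Let $\mathsf B,\mathsf B'\in\mathcal G*\mathcal D$ be the limits of $B,B'$. Since $\|BB'\|\le1-c_\gamma$, we obtain, uniformly over pairs,
\begin{equation}\label{eq:phi}
\frac1n\log\E[\Lambda_\pi\Lambda_{\pi'}\mid X]=\Phi(Q)+o_\P(1),\qquad
\Phi(Q)=\sum_{k\ge1}\frac{\varphi_Q\big((\mathsf B\mathsf B')^k\big)}{2k}.
\end{equation}
The next two lemmas control $\Phi$ at $Q^\circ$ and away from it.

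\begin{lemma}\label{lem:free}
$\Phi(Q^\circ)=0$.
\end{lemma}
\begin{proof}
Write $\varphi=\varphi_{Q^\circ}$, and call an element centered if its trace is zero. Let $\mathcal D_1$ and $\mathcal D_2$ be spanned by the row sums and by the column sums of $(d_{ab})$. At $Q^\circ$, the product of a centered element of $\mathcal D_1$ and a centered element of $\mathcal D_2$ is a centered element of $\mathcal D$.

A \emph{word of length $m$} over $\mathcal D_1$ is a product $g_0f_1g_1\cdots f_mg_m$ with $g_i\in\mathcal G$ and $f_i\in\mathcal D_1$, where all the $f_i$ and $g_1,\dots,g_{m-1}$ are centered. Every polynomial in $\mathsf G$ and $\mathcal D_1$ is a finite sum of words. By freeness, its part of length zero is its conditional expectation $E_{\mathcal G}$ onto $\mathcal G$.

We claim that $\mathsf B$ is a norm limit of sums of words of length at least two. Since $B_\pi$ is unchanged by relabelling, we may average its approximating polynomials over all relabellings. This removes the words of length one, because a centered element of $\mathcal D_1$ averages to zero. Next, the limit $\mathsf P$ of $P$ is the kernel projection of $\mathsf G$, so $\mathsf P\mathcal G\mathsf P=\mathbb C\mathsf P$. From $\mathsf B=\mathsf P\mathsf B\mathsf P$ we get that $E_{\mathcal G}\mathsf B$ is a multiple of $\mathsf P$. It is zero, because $\varphi(\mathsf B)=0$. As $E_{\mathcal G}$ is a contraction, the parts of length zero tend to zero in norm and can be dropped. This proves the claim, and the same holds for $\mathsf B'$ over $\mathcal D_2$.

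It remains to consider a product of words of length at least two, taken alternately over $\mathcal D_1$ and $\mathcal D_2$. Each junction has the form $fgf'$, with $g\in\mathcal G$ and with $f,f'$ centered, one from each algebra. Write
\[
fgf'=f\,(g-\varphi(g))\,f'+\varphi(g)\,ff' ,
\]
and recall that $ff'$ is centered. Since all lengths are at least two, no $f$ belongs to two junctions. Also split the two outermost $\mathcal G$-factors into scalar and centered parts. Each resulting term is a multiple of a nonempty alternating product of centered elements of $\mathcal G$ and $\mathcal D$, and so has trace zero. Hence every term of the series \eqref{eq:phi} vanishes.
\end{proof}

Let $d(Q)=1-\sum_b\max_aQ_{ab}$, the error rate of the best prediction of $\pi$ from $\pi'$.

\begin{lemma}\label{lem:far}
For small $\gamma$, the bound $\Phi(Q)\le(1-q)\log K+C\gamma\log(1/\gamma)$ holds with $q=\sqrt\gamma/K^2$ if $d(Q)\ge\gamma^{3/2}$, and with $q=1$ if $d(Q)\ge4K^2\gamma$.
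\end{lemma}
\begin{proof}
We compute the limit with $X=Z$ and deterministic partitions. The statements below hold with probability tending to one. Let $\Pi'$ be the projection onto $\ker\tM_{\pi'}$, and put $J=\tM_\pi\Pi'\tM_\pi^\top$. Since $(I+H')^{-1}\succeq\Pi'$, we have $\det(I+H+H')\ge\det(I+H')\det(I+tJ)$. Now use \eqref{eq:det}, together with $2-v\le1$, $v(2-v)=1-O(\gamma^2)$ and $(\gamma/2)\log t=\log K+O(\gamma)$:
\begin{equation}\label{eq:far}
\Phi(Q)\le\log K+O(\gamma)-\frac1{2n}\log\det(I+tJ)+o_\P(1).
\end{equation}
For $h\in\R^p$, projecting off the rows of $\tM_{\pi'}$ and the columns of $X$ gives
\[
h^\top Jh=\min_{h',h''\in\R^p}\sum_{a,b}\big\|S_{ab}^{1/2}(\tT_ah-\tT_b'h'-h'')\big\|^2 .
\]
By the definition of $d(Q)$, there are a column $b$ and rows $a\ne j$ with $Q_{jb}\ge1/K^2$ and $Q_{ab}\ge d(Q)/K^2$. Proposition~\ref{prop:conc}(c) gives $S_{jb}\succeq cI$ and $S_{ab}\preceq CI$ for small $\gamma$. Keep only these two terms of the sum. Their vectors differ by $(\tT_a-\tT_j)h$, so
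\[
J\succeq c\,(\tT_a-\tT_j)S_{ab}(\tT_a-\tT_j).
\]

In the first case of the lemma, cell $(a,b)$ contains a set of $qp-o(n)\le p/4$ rows. In the second, it contains at least $4p-o(n)$ rows. In either case, Proposition~\ref{prop:conc}(c) shows that $S_{ab}$ has at least $qp-o(n)$ eigenvalues above $\gamma/5$. At most $C\gamma p$ eigenvalues of $\tT_a-\tT_j$ lie in $[-\gamma,\gamma]$. This follows from Lemma~\ref{lem:small}(c) if $K\ge3$, and from $\tT_1-\tT_2\succeq2\sqrt\kappa\,I$ if $K=2$. By the min-max principle, $J$ has at least $(q-C\gamma)p$ eigenvalues above $c\gamma^3$. Hence
\[
\frac1{2n}\log\det(I+tJ)\ge(q-C\gamma)\frac\gamma2\log(c\gamma^3t)-o(1)\ge q\log K-C\gamma\log(1/\gamma)-o(1).
\]
Insert this into \eqref{eq:far}.
\end{proof}

\paragraph{The upper bound: summing over overlaps.}
Let $\mathcal I(Q)=\sum_{a,b}Q_{ab}\log(K^2Q_{ab})$. There are polynomially many overlaps. By Stirling's formula, the fraction of pairs with overlap $Q$ is at most $n^{O(1)}e^{-n\mathcal I(Q)}$. The truncation in $E_\pi$ bounds the contribution of each pair to the second moment by $e^{n\Phi_{\max}}$. With \eqref{eq:phi}, this gives
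\[
\frac1n\log\E[W^2\mid X]\le\sup_{Q\in\mathcal Q}\big[\min\{\Phi(Q),\Phi_{\max}\}-\mathcal I(Q)\big]+o_\P(1).
\]
We show that the supremum is at most zero for small $\gamma$. Write $d=d(Q)$. Pinsker's and Fano's inequalities give
\[
\mathcal I(Q)\ge\tfrac12|Q-Q^\circ|^2,\qquad\mathcal I(Q)\ge\log K-d\log(eK/d).
\]
The following four cases cover $\mathcal Q$.
\begin{enumerate}
\item \emph{$|Q-Q^\circ|\le r_0$.} Take $s=(2-v)/t$. The determinant in the numerator of \eqref{eq:det} equals $\det(I+\Gamma/s)$, and the limits of the other factors do not depend on $Q$. By Lemmas~\ref{lem:free} and~\ref{lem:small}(b),
\[
\Phi(Q)=-\frac\gamma2\{\psi_s(Q)-\psi_s(Q^\circ)\}\le C\gamma|Q-Q^\circ|^2\le\mathcal I(Q).
\]
\item \emph{$|Q-Q^\circ|>r_0$ and $d\ge4K^2\gamma$.} Lemma~\ref{lem:far} gives $\Phi(Q)\le C\gamma\log(1/\gamma)\le r_0^2/2\le\mathcal I(Q)$.
\item \emph{$\gamma^{3/2}\le d<4K^2\gamma$.} Lemma~\ref{lem:far} gives $\Phi(Q)-\mathcal I(Q)\le-c\sqrt\gamma+C\gamma\log(1/\gamma)\le0$.
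\item \emph{$d<\gamma^{3/2}$.} Here $\mathcal I(Q)\ge\log K-C\gamma^{3/2}\log(1/\gamma)\ge\Phi_{\max}$.
\end{enumerate}
Thus $\E[W^2\mid X]\le e^{o_\P(n)}$. By the Cauchy--Schwarz inequality,
\[
\P(\Psi^2\le e^\zeta/t\mid X)\ge\P(W>0\mid X)\ge e^{-o_\P(n)}.
\]

On $\Omega$, the function $\Psi$ is $(C_\gamma/\sqrt n)$-Lipschitz in $\xi$. By Proposition~\ref{prop:conc}(a), it falls a fixed amount below its mean only with exponentially small probability. Hence $\E[\Psi\mid X]\le(e^\zeta/t)^{1/2}+o_\P(1)$. Its variance tends to zero, so
\[
\E[\Psi^2\mid X]\le e^{2\zeta}\,e^{-1}g\,K^{-2/\gamma}+o_\P(1).
\]
Here $\zeta$ is arbitrary, and for $K=2$ we have $g\downarrow g_2$ as $\kappa\downarrow0$. Choosing $\zeta$ and $\kappa$ first, and then $\gamma_0$, gives the upper half of \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor}}
By Lemma~\ref{lem:limit}, $R(\hb_+)=\sigma^2n^{-1}\tr S^{-1}$ has the same limit as for a centered design, namely $\sigma^2\gamma/(1-\gamma)$. Hence $\Delta_0/R(\hb_+)\xrightarrow{\P}(K-1)\gamma/(1-K\gamma)$. Part 1 now follows from Theorem~\ref{thm:cov}, and part 2 from Theorem~\ref{thm:out}. \qed

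\end{document}
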